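# The Smallest Effect That Survives Cherry-picking When the Variance Is Unknown

Claude

*Autonomous unpublished manuscript*

## Abstract

A reporter runs $N$ experiments with i.i.d. normal outcomes and publishes $n$ of them. We ask how large a standardized effect must be before an honest report can be told apart from every report cherry-picked out of mean-zero data. When the variance is unknown, the answer does not vanish as the report grows. Let $r=N/n$ be bounded away from one. For scalar outcomes and small $(\log r)/n$, the critical effect is $\delta_0(r)\{1+\Theta(((\log r)/n)^{2/5})\}$, where $\delta_0$ is explicit and grows linearly in $r$. For outcomes of dimension $2\le d\le n/2$ with unknown covariance, the same holds with $d\log(N/d)$ in place of $\log r$. Without the smallness condition, the critical effect has order $r^{n/(n-d)}$. The sharp boundary is attained by a conservative $p$-value that counts results in a window, and the $t$-test misses it however it is calibrated. For scalar outcomes we also treat $r$ near one and an inspector with fresh data.

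## 1 Introduction

An algorithm is usually declared better than its predecessor because it wins on a list of datasets. The author chooses the list, and the reader does not see the experiments that were left out. Rerunning the published code does not expose this choice, since every published number is correct.

Komiyama and Maehara [KM18] modeled the situation with a reporter who publishes $n$ out of $N$ normal results. They compared two remedies: a conservative $p$-value, calibrated against the worst selection, and an inspector who collects fresh results. Their theorems assume a known variance. They left the conservative $p$-value for unknown variance open, because the top results are then no longer the worst selection. They also expected the two cases to behave alike in large samples, since Student's distribution approaches the normal.

In applications the variance is rarely known, as it measures how much an improvement differs between datasets. We show that this changes the answer. With known variance and fixed $r=N/n$, any fixed improvement is eventually detected by comparing the largest standardized result with $\sqrt{2\log(N/\alpha)}$. With unknown variance there is a floor $\delta_0(r)$, given by

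$$\delta_0=s-\frac1s,\qquad r=s\,e^{(1-s^{-2})/2},\qquad s\ge1 .$$

For example, $\delta_0(2)\approx0.85$. By hiding half of a large pool of pure noise, a reporter can imitate an honest normal sample whose mean is $0.8$ standard deviations.

**Contributions:** We answer the following questions in the normal model, with outcomes of dimension $d\le n/2$. For $d\ge2$, the results on the critical effect assume that $r$ is bounded away from one.

- **What can a biased reporter imitate?** Rejection sampling imitates effects below $\delta_0(r)$. A reporter who examines the pool before deciding what to imitate goes further, reaching order $r^{n/(n-d)}$ when $r$ is bounded away from one (Section 3).
- **Is there an optimal conservative $p$-value?** We give one that is valid in finite samples. Whenever the correction to $\delta_0(r)$ is small, it matches the reporter in the leading constant and in the order of the correction. A Bonferroni test matches the order $r^{n/(n-d)}$ (Section 4).
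- **How much does an inspector add?** For $d=1$ we find the critical effect up to constants for all sample sizes. If a fraction $\epsilon\le1/2$ is hidden, a report of any length is worth at most of order $\epsilon^{-2}$ fresh results (Section 5).
- **Which assumptions can be dropped?** The sharp boundary persists when every null result has its own covariance. When $N$ is unknown, the test gives a first-order optimal lower bound on the pool needed to explain the report away (Section 6).

### 1.1 Related work

**Publication bias:** Rosenthal's fail-safe number [Ros79] assumes that the unpublished results average zero. Copas and Jackson [CJ04] bound the worst-case bias of a weighted mean in terms of the unpublished fraction. Fukuchi, Hara and Maehara [FHM20] construct biased subsamples designed to escape detection. We optimize over all tests and all reporters.

**Truncated and missing data:** The closest results concern realisable contamination [MVB+24, DKP26] and mean testing under unknown truncation [CGWY25]. Their Gaussian mean problems have a given covariance, and points are deleted independently. Our Theorem 1 uses the rejection-sampling view of [MVB+24].

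**Adaptive adversaries:** Canonne et al. [CHL+23] determine, up to logarithms, the sample complexity of testing an identity-covariance mean under adaptive replacement. Vallinayagam, Pensia and Jog [VPJ26] compare adaptive and oblivious deletion for simple hypotheses, with a constant-factor slack in the deleted fraction. Li [Li26] and Fang and Wang [FW26] give general embeddings of spread measures into product samples, with constant-factor losses. Our results need finer control, since the window has vanishing relative width and the exponent $n/(n-d)$ depends on the exact report size.

**Techniques:** Our statistic is a scale-invariant relative of Chernoff's modal interval [Che64], and the exponent $2/5$ is the one familiar from density estimation [Par62]. The lower bounds use the second-moment method [IS03], hidden directions [DKS17] and quiet planting [KZ09].

## 2 Problem Setup

The *pool* consists of results $X_1,\dots,X_N\in\mathbb R^d$, one per dataset. The coordinates are improvements in $d$ performance measures. The *report* $Y=(Y_1,\dots,Y_n)$ consists of $n$ entries of the pool. In the notation of [KM18], $N=N_A$, $n=N_P$ and $d=1$. Throughout, $N\ge n\ge2d$ and $r=N/n$.

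**Assumption 1** (Normality). The $X_i$ are i.i.d. $\mathcal N(\mu,\Sigma)$, where $\mu$ and $\Sigma\succ0$ are unknown. The *effect size* is $\delta=(\mu^\top\Sigma^{-1}\mu)^{1/2}$.

A *reporter* is any randomized rule that sees the whole pool and selects $n$ distinct indices. An *honest report* is an i.i.d. sample of size $n$.

### 2.1 Testing

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. A test of the report is *valid* if it rejects with probability at most $\alpha$ when $\mu=0$, for every $\Sigma$ and every reporter. As in [KM18], power is measured on honest reports.

**Definition 1** (Critical effect size). $\delta^*$ is the infimum of those $\delta$ for which some valid test has power at least $1-\beta$ at every $(\mu,\Sigma)$ of effect size at least $\delta$.

For $d=1$, our lower bounds use only positive means, so the results also cover the one-sided alternative.

For $\delta\ge0$, put

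$$s=\frac{\delta+\sqrt{\delta^2+4}}2,\qquad a=s^2-1=s\delta,\qquad R(\delta)=s\,e^{(1-s^{-2})/2},$$

and let $\delta_0=R^{-1}$. Differentiation gives

$$R(0)=1,\qquad R'(\delta)=R(\delta)/s\in[1,\sqrt e\,]. \tag{2.1}$$

Fix also $r_0>1$. The positive constants $c,C$, and those implicit in $\asymp$, depend only on $\alpha,\beta,r_0$. By (2.1), $\delta_0(r)\asymp r-1$. The width of the critical window is governed by

$$\psi=\begin{cases}
\big((\log r)/n\big)^{2/5}, & \text{Case I: } d=1,\ r\ge r_0,\\[2pt]
\big(d\log(N/d)/n\big)^{2/5}, & \text{Case II: } d\ge2,\ r\ge r_0,\\[2pt]
\max\{n^{-1/2},\ (\log r)^{1/5}n^{-2/5}\}, & \text{Case III: } d=1,\ r<r_0.
\end{cases}$$

## 3 Honest-looking Reports under Selection Bias

We begin with a reporter whose target is fixed in advance. Let $\phi$ be the standard normal density. Let $q$ be the density of $\mathcal N(1-s^{-2},s^{-2})$, which has effect size $\delta$. Completing the square gives

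$$\frac{q(x)}{\phi(x)}=R(\delta)\,e^{-a(x-1)^2/2}. \tag{3.1}$$

The ratio is bounded because the target is narrower than the pool. A tester who knew the variance would notice the narrowing.

**Theorem 1** (Biased reporter, fixed target). *Take any normal law of effect size $\delta>0$. From a suitable mean-zero normal pool, a reporter can imitate an honest report from that law with total variation error at most*

$$\mathbb P\big[\mathrm{Bin}(N,1/R(\delta))<n\big]\le\frac{2\delta}{r-1}.$$

*For fixed $\delta$, the error tends to zero if $n\to\infty$ and $\liminf r>R(\delta)$.*

To see this, change coordinates linearly so that the target is $q$ in the first coordinate and independent standard normal in the others. From a standard normal pool, accept each point with probability $e^{-a(x_1-1)^2/2}$. By (3.1), the accepted points are i.i.d. from the target. The expected number of rejections before the $n$-th acceptance is $n(R-1)\le2n\delta$. Markov's inequality and the law of large numbers give the two claims.

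A reporter can also exploit chance excesses in the pool, by searching over scales and directions for a target that the pool happens to contain.

**Theorem 2** (Biased reporter, general case).

1. *In Cases I–III, if $n\ge C$, then $\delta^*\ge\delta_0(r)+c\,r\min\{\psi,1\}$.*
2. *If $r\ge r_0$, then $\delta^*\ge c\,r^{n/(n-d)}$.*

The proofs of this theorem and the later ones are in the appendix. The idea here is to plant an honest report in a pool, and to adjust the other entries so that the pool as a whole still looks like noise.

## 4 Conservative $p$-value

Equation (3.1) shows where the reporter runs out of material, namely near one standard deviation of the pool. The tester does not know this location. However, every mean-zero normal density is at most $\phi(1)/|x|$, so it suffices to look for a short multiplicative window that is too crowded.

For $w>0$, define an interval around $1$ and the associated count:

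$$W=\{x>0:\ x\phi(x)\ge e^{-w^2}\phi(1)\},\qquad M_w(Y)=\max_{v\in\mathbb R^d}\#\{i:\langle v,Y_i\rangle\in W\}.$$

Write $\pi_w=\int_W\phi$.

**Definition 2** (Conservative $p$-value). Let $X^\circ$ be an independent pool of $N$ standard normal vectors. Set

$$p^{\rm con}_{w,N}(Y)=\mathbb P\big[M_w(X^\circ)\ge M_w(Y)\mid Y\big].$$

Hiding results cannot increase $M_w$, and the null law of $M_w(X)$ does not depend on $\Sigma$. Hence rejecting when $p^{\rm con}_{w,N}\le\alpha$ is valid at every sample size. The $p$-value can be simulated, and for $d=1$ the statistic is computed by sorting.

To choose $w$, take a large constant $A$ and the absolute constant $w_0\le1/2$ of Lemma 2, and set

$$\eta=A\psi,\qquad \delta_1=\delta_0(re^\eta),\qquad w=w_0\min\Big\{1,\sqrt{\eta/a(\delta_1)}\Big\}. \tag{4.1}$$

**Theorem 3** (Statistical power).

1. *In Cases I–III, if $\psi\le c$, then the test $p^{\rm con}_{w,N}\le\alpha$ with the choice (4.1) has power at least $1-\beta$ whenever $\delta\ge\delta_0(r)+Cr\psi$.*
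2. *Hotelling's test at level $\alpha/\binom Nn$ is valid, and has power at least $1-\beta$ whenever $\delta\ge Cr^{n/(n-d)}$.*

Theorems 2 and 3 together give the main result.

**Theorem 4** (Critical effect size). *Let Assumption 1 hold with $N\ge n\ge2d$. In Cases I–III, if $\psi\le c$, then*

$$\delta^*-\delta_0(r)\asymp r\psi .$$

*For all $r\ge r_0$,*

$$\delta^*\asymp r^{\,n/(n-d)}.$$

*Along any sequence with $n\to\infty$ and $r\ge r_0$, we have $\delta^*/\delta_0(r)\to1$ if and only if $\psi\to0$.*

Here the condition $\psi\le c$ forces $n\ge C$, as Theorem 2 requires. At a fixed ratio $r>1$, the boundary is thus asymptotically $\delta_0(r)$ exactly when $d=o(n)$.

The direct analogue of the proposal in [KM18] would calibrate the $t$-statistic against the worst selection. That test misses the boundary already at first order.

**Theorem 5** (Calibrated $t$-test). *Let $d=1$, $n\to\infty$ and $N/n\to r\in(1,\infty)$. There is $\delta_t>\delta_0(r)$ such that every valid test that thresholds the $t$-statistic has power tending to zero at each fixed $\delta<\delta_t$.*

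## 5 Inspector Model

Suppose that after publication an inspector draws $N_I$ fresh results from the law of the pool. A test may now use both samples in any way. Let $\delta_I^*$ be the resulting critical effect size.

**Theorem 6** (Value of inspection). *For $d=1$, $N\ge n\ge2$ and $N_I\ge2$,*

$$\delta_I^*\asymp\min\big\{\,r-1+n^{-1/2},\ N_I^{-1/2}\big\}.$$

Up to constants, one can do no better than to use the more informative sample alone. For $r\ge2$, a bounded number of fresh results matches a report of any length. This gives a minimax justification for the preference for inspection in [KM18].

## 6 Hypothesis Testing with Relaxed Assumptions

### 6.1 Unequal variances and heavy tails

Datasets of different sizes have different variances. The window count handles this with an explicit threshold.

**Theorem 7** (Larger null hypothesis). *Under the conditions of Theorem 3(1), reject when*

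$$M_w(Y)\ge N\pi_w(1+\eta/2).$$

*This test has the power stated there. It has level $\alpha$ against every reporter even if the pool consists of independent $X_i\sim\mathcal N(0,\Sigma_i)$ with arbitrary $\Sigma_i\succ0$.*

By conditioning on the $\Sigma_i$, the test is also valid for scale mixtures of centered normals, including the Student, Cauchy and Laplace laws. Enlarging the null cannot make testing easier, so $\delta^*-\delta_0(r)\asymp r\psi$ holds for this null as well.

### 6.2 Unknown pool size

Call a statistic $\hat N(Y)$ a *valid fail-safe number* if $\mathbb P[\hat N\ge N]\le\alpha$ under the null of Section 2.1, for every pool size $N\ge n$ and every reporter. It lets a reader who believes that at most $\hat N$ experiments were run reject the null.

**Theorem 8** (Fail-safe number). *Let $w=n^{-1/5}$ and $\hat N=\sup\{N\ge n:p^{\rm con}_{w,N}\le\alpha\}$, with $\sup\emptyset=0$. Then $\hat N$ is valid. For honest reports from a fixed normal law of effect size $\delta>0$, and every $\epsilon>0$,*

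$$\mathbb P\big[\hat N\ge(R(\delta)-\epsilon)n\big]\to1 .$$

*On the same reports, every valid fail-safe number $\tilde N$ satisfies*

$$\limsup_{n\to\infty}\mathbb P\big[\tilde N\ge(R(\delta)+\epsilon)n\big]\le\alpha .$$

## 7 Numerical Illustration

The table evaluates the formula for $R$. Its last row is the fraction of a large null pool that must be hidden to imitate each effect.

| Effect size $\delta$ | 0.2 | 0.5 | 0.8 | 1 | 2 |
|---|---|---|---|---|---|
| $R(\delta)$ | 1.21 | 1.56 | 1.94 | 2.20 | 3.65 |
| $1-1/R(\delta)$ | 17% | 36% | 48% | 55% | 73% |

For $n=100$ and $\delta=0.5$, Rosenthal's formula at one-sided level $0.05$ suggests that about 820 hidden results would be needed to overturn the finding. The rejection sampler of Theorem 1 produces such a report from noise after hiding 56 results on average.

## 8 Conclusion

Under cherry-picking, the cost of not knowing the variance persists in large samples. Effects below $\delta_0(r)$ can be imitated against every test. When $\psi$ is small, effects above it by order $r\psi$ can be certified by counting results in a window.

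Questions that remain include:

- **The critical window:** we determine its order, but not its constant or the limiting optimal power inside it.
- **Other multivariate regimes:** we do not treat $d>n/2$, or $d\ge2$ with $r\to1$.
- **Computation:** direct evaluation of $M_w$ takes time $n^{O(d)}$, and we do not show that the reporters of Theorem 2 are efficient.

## A Lemmas

Inner products of functions are taken under the standard normal law, and $Z\sim\mathcal N(0,1)$. A *random direction* is uniform on the unit sphere if $d\ge2$, and equals $1$ if $d=1$.

**Fact 1** (Random directions). Let $\rho$ be the inner product of two independent random directions. For $0\le\epsilon<1/2$ and $x>0$,

$$\mathbb Ee^{\epsilon d\rho^2}\le(1-2\epsilon)^{-1/2},\qquad \mathbb P[1-\rho^2\le x^2]\le x^{d-1}.$$

The first bound follows from $\mathbb E(d\rho^2)^k\le\mathbb EZ^{2k}$. For the second, when $d\ge2$, the law $\mathrm{Beta}(\frac{d-1}2,\frac12)$ of $1-\rho^2$ stochastically dominates $\mathrm{Beta}(\frac{d-1}2,1)$.

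**Fact 2** (Gaussian overlap). For a unit vector $u$ and $0\le\lambda<1$, let $\ell$ be the density of $\mathcal N(tu,I-\lambda uu^\top)$ relative to $\mathcal N(0,I)$. Define $\ell'$ likewise from $t',u',\lambda'$. With $\rho=\langle u,u'\rangle$ and $D=1-\rho^2\lambda\lambda'$, Gaussian integration gives

$$\langle\ell,\ell'\rangle=D^{-1/2}\exp\left(\frac{2\rho tt'-\rho^2(\lambda't^2+\lambda t'^2)}{2D}\right).$$

**Lemma 1** (Planting). *Let $\vartheta$ be a random parameter. Suppose that for each $\vartheta$ there is a joint law of a pool and a selection of $n$ indices such that:*

- *the pool has density $\Lambda_\vartheta$ relative to $\mathcal N(0,I)^{\otimes N}$;*
- *the selected entries are within total variation $\epsilon$ of an honest report of effect size $\delta$.*

*Put $\chi^2=\mathbb E\langle\Lambda_\vartheta,\Lambda_{\vartheta'}\rangle-1$, where $\vartheta'$ is an independent copy. If $\epsilon+\sqrt{\chi^2}/2<1-\alpha-\beta$, then $\delta^*\ge\delta$.*

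*Proof.* Average the joint laws over $\vartheta$. Let the reporter draw the selection from its conditional law given the pool. The averaged pool is within $\sqrt{\chi^2}/2$ of the null pool in total variation. Applied to the null pool, this reporter is therefore within $\epsilon+\sqrt{\chi^2}/2$ of a mixture of honest reports of effect size $\delta$. The average power of any valid test on this mixture is less than $1-\beta$. ∎

**Lemma 2** (Windows). *There is an absolute $w_0\in(0,1/2]$ such that the following hold for $w\le w_0$.*

1. *$(x-1)^2\le2w^2$ on $W$. Both $\pi_w$ and the length of $\log W$ are of order $w$.*
2. *For all $\tau\in\mathbb R$, $\ \mathbb P[Z\in e^\tau W]\le\pi_w(1-c\min\{\tau^2,1\})$.*

*Proof.* On $W$,

$$-w^2\le\log x-(x^2-1)/2\le-(x-1)^2/2 .$$

The function $f(u)=e^u\phi(e^u)$ is strictly log-concave, and $\log(f(u)/f(0))=-u^2+O(u^3)$. The interval $\log W=[u_-,u_+]$ is a superlevel set of $f$, and $\pi_w=\int_{u_-}^{u_+}f$. This gives part 1.

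Let $F(\tau)=\mathbb P[Z\in e^\tau W]$. Then $F'(\tau)=f(u_++\tau)-f(u_-+\tau)$. This vanishes at $0$ and, by strict log-concavity, has the sign of $-\tau$. Since $f''(0)<0$, for small $w_0$ we have

$$F''(\tau)=\int_{u_-}^{u_+}f''(u+\tau)\,du\le-c\,\pi_w$$

on a fixed neighborhood of $0$. Integrating twice gives part 2 on that neighborhood, and monotonicity extends it to all $\tau$. ∎

**Lemma 3** (Deviations of counts). *Let $X_1,\dots,X_N$ be independent. Put $K_v=\#\{i:\langle v,X_i\rangle\in W\}$, and suppose $\mathbb EK_v\le m$ for all $v$.*

1. *With $\Xi=\sup_v(K_v-\mathbb EK_v)\ge0$ and $G=d\log(eN/d)$, we have $\mathbb E\Xi\le4\sqrt{mG}+16G$.*
2. *Let $d=1$, and let $J$ be an interval with expected count at most $2m$. For $0<t\le m$, the probability that the count of some subinterval exceeds its mean by at least $t$ is at most $4e^{-t^2/(128m)}$.*

*Proof.* Each window is an intersection of two half-spaces, taken from families of VC dimension $d$. By Sauer's lemma, the windows cut out at most $e^{2G}$ subsets of the pool. Each subset has size at most $m+\Xi$. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables [BLM13] give

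$$\mathbb E\Xi\le4\sqrt{G(m+\mathbb E\Xi)},$$

which implies part 1.

For part 2, let $K$ be the count of $J$, and let $\Xi_J$ be the largest excess over subintervals. After symmetrization, the signed count of a subinterval is an increment of a simple random walk $(S_k)_{k\le K}$. By Lévy's inequality, for $0<\lambda\le1/4$,

$$\mathbb Ee^{\lambda\Xi_J}\le\mathbb Ee^{4\lambda\max_k|S_k|}\le4\,\mathbb Ee^{8\lambda^2K}\le4e^{32\lambda^2m}.$$

Apply Markov's inequality with $\lambda=t/(64m)$. ∎

## B Proofs

Write $L=\log r$. Put $H=L$ in Case I and $H=d\log(N/d)$ in Case II, so that $n\psi^{5/2}=H$ in both. Within the proofs, $c$ and $C$ do not depend on the tuning constants $\gamma,A,B$.

### B.1 Proof of Theorem 2(1)

Let $k=\min\{n,N-n\}$, let $K$ be a large constant, and put

$$\theta=\min\{1,(n+K\sqrt k)/N\}.$$

If the density of an i.i.d. pool is at least $\theta$ times a target density, then rejection sampling extracts $\mathrm{Bin}(N,\theta)$ i.i.d. points from the target. For $n\ge K^2$, this count has variance at most $2k$. It is therefore below $n$ with probability at most $2/K^2$. Fix $K$ so that $2/K^2<(1-\alpha-\beta)/2$.

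For a small $\gamma>0$, set $\eta=\gamma\min\{\psi,1\}$, and define $\delta$ by $\theta R(\delta)=e^\eta$. In all three cases,

$$0\le\log(\theta r)\le K\sqrt k/n\le Cn^{-1/10}\min\{\psi,1\}.$$

For $n$ large in terms of $\gamma$, it follows that $re^{\eta/2}\le R(\delta)\le er$. By (2.1), $\delta\ge\delta_0(r)+cr\eta$.

By Lemma 1, it remains to construct such pools with $\chi^2\to0$ as $\gamma\to0$, uniformly in $N,n,d$.

**Case III.** Here $cL\le a\le C$. Let $g_+$ and $g_-$ be the positive and negative parts of

$$\theta q/\phi-1=e^{\eta-a(x-1)^2/2}-1 .$$

Since $\theta\le1$, the ratio $\kappa=\mathbb Eg_+(Z)/\mathbb Eg_-(Z)$ is at most $1$. With $g=g_+-\kappa g_-$, the function $(1+g)\phi$ is a probability density that dominates $\theta q$. Draw the pool i.i.d. from it.

Put $\omega=\min\{1,\sqrt{\eta/a}\}$. We have $g_+\le2\eta$, and the support of $g_+$ has normal probability at most $C\omega$. Also $g_-\le a(x-1)^2/2$. Hence

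$$\langle g,g\rangle\le C\eta^2\omega+C\kappa^2a^2 .$$

If $a\le4\eta$, then $\kappa a\le8\eta\omega$. If $a>4\eta$, then $g_-\ge ca$ on $\{|x-1|\ge1\}$, so $\kappa a\le C\,\mathbb Eg_+(Z)\le C\eta\omega$. In either case,

$$N\langle g,g\rangle\le Cn\eta^2\min\{1,\sqrt{\eta/L}\}\le C\gamma^2,$$

where the minimum is $1$ if $L=0$. Thus $\chi^2=(1+\langle g,g\rangle)^N-1\to0$.

**Construction for Cases I and II.** Now $a\asymp r^2$. For $t\in[1-\sqrt\eta/2,\,1]$, the density $q_t(x)=q(x/t)/t$ still has effect size $\delta$. Put $y=x/t$ and $z=1-t^2\le\sqrt\eta\le1/2$. Then

$$\begin{aligned}
\log\frac{\theta q_t(x)}{\phi(x)}
&=\eta-\frac{a(y-1)^2}2-\frac{\log(1-z)}2-\frac{zy^2}2\\
&\le\eta+\frac{z^2}2+z|y-1|-\frac{a(y-1)^2}2\\
&\le C_1\eta-\frac{a(x-t)^2}4 .
\end{aligned}$$

The last step uses $z|y-1|\le z^2/a+a(y-1)^2/4$ and $|y-1|\ge|x-t|$.

Put $h=e^{C_1\eta}-1\asymp\eta$ and $\omega=2\sqrt{C_1\eta/a}\asymp\sqrt\eta/r$. Choose a constant $C_2\ge2$ such that $\theta q_t\le\phi/2$ on $\{|x|\ge C_2\}$. Define the even function

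$$g_t(x)=h\,\mathbf 1\big\{\big||x|-t\big|\le\omega\big\}-\kappa_t\mathbf 1\{|x|\ge C_2\},$$

where $\kappa_t\le Ch\omega$ is chosen so that $\mathbb Eg_t(Z)=0$. For small $\gamma$, we have $\omega\le1/4$ and $\kappa_t\le1/2$. Then $(1+g_t)\phi$ is a density that dominates $\theta q_t$. Moreover,

$$N\langle g_t,g_t\rangle\le CS,\qquad\text{where}\quad S:=Nh^2\omega\le Cn\eta^{5/2}\le C\gamma^{5/2}H. \tag{B.1}$$

**Case I.** Choose $t$ uniformly from $J=1+\lfloor\sqrt\eta/(6\omega)\rfloor\ge cr$ points of its range, spaced $3\omega$ apart. Given $t$, draw the pool i.i.d. from $(1+g_t)\phi$.

For $t\ne t'$ the positive parts have disjoint supports, so $0\le\langle g_t,g_{t'}\rangle\le Ch^2\omega^2$. Therefore

$$\chi^2\le(e^{CS\omega}-1)+\frac{e^{CS}-1}{J}.$$

Since $S\le C\gamma^{5/2}\log r$ and $\omega\le C/r$, both terms tend to zero uniformly in $r$.

**Case II.** Take $t=1$, $g=g_1$, and a random direction $u$. Given $u$, draw the pool i.i.d. with density $1+g(\langle u,x\rangle)$ relative to $\mathcal N(0,I)$. The target is $q$ along $u$ and standard normal on $u^\perp$.

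Let $\Gamma(\rho)=\mathbb Eg(Z)g(Z')$ for standard normals with correlation $\rho$. Then $1+\chi^2=\mathbb E(1+\Gamma(\rho))^N$, with $\rho$ as in Fact 1. The joint density of $(Z,Z')$ is at most $(1-\rho^2)^{-1/2}$, so

$$\Gamma(\rho)\le Ch^2\omega^2(1-\rho^2)^{-1/2}.$$

Because $g$ is even and centered, its Hermite expansion gives $\Gamma(\rho)=\sum_{j\ge1}\hat g_{2j}^2\rho^{2j}$. Thus $\Gamma(\rho)/\rho^2$ increases with $|\rho|$. Comparing with the point where $1-\rho^2=\omega$ gives

$$N\Gamma(\rho)\le CS\sqrt\omega\,\rho^2\qquad\text{when }1-\rho^2\ge\omega .$$

Elsewhere $N\Gamma(\rho)\le N\Gamma(1)\le CS$. By Fact 1,

$$1+\chi^2\le\mathbb Ee^{CS\sqrt\omega\rho^2}+\omega^{(d-1)/2}e^{CS}. \tag{B.2}$$

For small $\gamma$, we have $\omega\le(H/N)^{1/5}\le(N/d)^{-1/10}$. Hence (B.1) gives $CS\le\gamma'd\log(1/\omega)$, where $\gamma'=O(\gamma^{5/2})$.

Since $\sqrt\omega\log(1/\omega)\le1$, the first term in (B.2) is at most $(1-2\gamma')^{-1/2}$. Once $\gamma'\le1/8$, the second is at most $\omega^{d/8}\le C\gamma^{1/8}$. Thus $\chi^2\to0$. ∎

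### B.2 Proof of Theorem 2(2)

Let $B$ be a large constant. If $dL\le Bn$, then $r^{n/(n-d)}\le e^{2B}r$. Theorem 1 gives $\delta^*\ge c(r-1)$, which suffices.

Assume now that $dL>Bn$, so that $r>e^{2B}$. Put $\delta=\gamma r^{n/(n-d)}$. We choose $\gamma$ small first and then $B$ large, so we may assume $\delta\ge2$ and $r\ge2$.

**The planted pool.** Draw a random direction $u$ and, independently, $t\sim\mathrm{Unif}[1/2,1]$. Let $\lambda=1-t^2/\delta^2\ge3/4$. Form $n$ disjoint blocks of $b=\lfloor r\rfloor$ indices. Independently in each block, choose two distinct positions uniformly and plant

- one draw from $\mathcal N(tu,I-\lambda uu^\top)$, which has effect size $\delta$;
- one draw from $\mathcal N(-tu,I)$, which cancels the mean.

All other entries are standard normal. The $n$ draws of the first kind form an honest report.

Let $\ell_1,\ell_2$ be the relative densities of the two planted laws. Let primes refer to an independent copy of $(u,t)$, and put $k_{ij}=\langle\ell_i,\ell_j'\rangle-1$. Counting coincidences of planted positions gives $1+\chi^2=\mathbb E(1+\zeta)^n$, where $1+\zeta\ge0$ and

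$$\zeta=\frac{k_{11}+k_{12}+k_{21}+k_{22}}b+\frac{k_{11}k_{22}+k_{12}k_{21}}{b(b-1)}.$$

**The overlap.** Put $\Delta=\max\{\sqrt{1-\rho^2},\,|t-t'|,\,1/\delta\}\le1$. We claim that

$$\zeta\le\frac{C\rho^2}{r\Delta}. \tag{B.3}$$

If $|\rho|\le1/2$, Fact 2 gives $k_{ij}=(-1)^{i+j}\rho tt'+O(\rho^2)$. The linear terms cancel, and (B.3) follows.

If $|\rho|>1/2$, Fact 2 shows that $k_{12},k_{21},k_{22}$ are bounded. Completing the square in the same formula gives

$$1+k_{11}=D^{-1/2}\exp\left(\frac{t^2}{2\lambda}-\frac{(t-\rho\lambda t')^2}{2\lambda D}\right)\le\frac C{\max\{\sqrt D,\,|t-\rho\lambda t'|\}}.$$

Here $D\ge1-\rho^2$ and $D\ge1-\lambda\ge1/(4\delta^2)$. Also,

$$|t-t'|\le\big|t-|\rho|\lambda t'\big|+1-|\rho|\lambda\le|t-\rho\lambda t'|+2D.$$

Thus $|k_{11}|\le C/\Delta$, which proves (B.3).

**The second moment.** By Fact 1, $\mathbb P[\Delta\le x]\le4x^d$. Since $\Delta\ge1/\delta$ and $d\le n/2$,

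$$\mathbb E\Delta^{-n}\le\int_0^\delta4ny^{n-1-d}\,dy\le8\delta^{n-d}.$$

We split $\mathbb E(1+\zeta)^n$ into three parts and apply (B.3) to each.

- The event $\Delta\le1/r$ contributes at most $(C/r)^n\,\mathbb E\Delta^{-n}\le8(C\sqrt\gamma)^n$.
- The event $1/r<\Delta\le r^{-1/2}$ contributes at most $4C^nr^{-d/2}\le4(Ce^{-B/2})^n$.
- The event $\Delta>r^{-1/2}$ contributes at most $\mathbb Ee^{Cn\rho^2/\sqrt r}$. Since $n/(d\sqrt r)\le(n/d)e^{-Bn/(2d)}\le1/B$, Fact 1 bounds this by $(1-2C/B)^{-1/2}$.

For small $\gamma$ and large $B$, the sum is arbitrarily close to $1$. Lemma 1 completes the proof. ∎

### B.3 Proof of Theorems 3(1) and 7

Use the choice (4.1), with $\psi\le1/A$ so that $\eta\le1$. Write $a=a(\delta_1)$ and $m=N\pi_w$. By (2.1), $\delta_1\le\delta_0(r)+2r\eta$.

It suffices to prove Theorem 7. Its proof bounds $M_w$ on the whole null pool, so $M_w(Y)\ge m(1+\eta/2)$ implies $p^{\rm con}_{w,N}(Y)\le\alpha$.

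In Cases I and II, $a\asymp r^2$ and $w\asymp\sqrt\eta/r$. In Case III, $a\asymp L+\eta$ and $w\asymp\min\{1,\sqrt{\eta/L}\}$. Lemma 2 therefore gives

$$w\ge\frac{c\sqrt\eta}r,\qquad m\ge cn\sqrt\eta,\qquad
m\eta^2\ge\begin{cases}cA^2\log(2r),&d=1,\\ cA^2\,d\log(eN/d),&d\ge2.\end{cases} \tag{B.4}$$

**Power.** At effect size $\delta_1$, some projection $\langle v,Y_i\rangle$ has density $q$. By (3.1) and Lemma 2, the number of these projections in $W$ is binomial with mean at least

$$nR(\delta_1)e^{-aw^2}\pi_w\ge m(1+3\eta/4).$$

Larger effect sizes do at least as well. Indeed, a suitable projection lies in $W$ with probability $\mathbb P[Z\in tW-\delta]$, for any chosen $t>0$. When $\delta$ increases, increase $t$ so that the left endpoint of $tW-\delta$ stays fixed. The interval then grows.

By Chebyshev's inequality, the count falls below $m(1+\eta/2)$ with probability at most $32/(m\eta^2)$. This is at most $\beta$ for large $A$.

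**Level for $d\ge2$.** Let the $X_i\sim\mathcal N(0,\Sigma_i)$ be independent. Lemma 2 gives $\mathbb EK_v\le m$ for all $v$, so $M_w(Y)\le M_w(X)\le m+\Xi$. By Lemma 3(1) and (B.4),

$$\mathbb P[\Xi\ge m\eta/2]\le C/A,$$

which is at most $\alpha$ for large $A$.

**Level for $d=1$.** The preceding argument would lose a factor $\log n$, so we localize. By symmetry, at the cost of a factor two, consider only the positive windows $e^\tau W$. Write their expected counts as $m(1-y(\tau))$. With $\sigma_i^2=\Sigma_i$, Lemma 2 gives

$$y(\tau)\ge\frac cN\sum_{i=1}^N\min\{(\tau-\log\sigma_i)^2,1\}.$$

It follows that

$$y(\tau)+y(\tau')\ge c\min\{(\tau-\tau')^2/2,\,1\}. \tag{B.5}$$

With the constant of (B.5), fix $y_0=\min\{c/4,1\}$.

A window with $y(\tau)>y_0$ can reach the threshold only if $\Xi\ge y_0m$. By (B.4) and $\psi\ge cn^{-1/2}$, we have $m\ge c\sqrt A\,n^{3/4}$ and $m\ge cA^2\log(2r)$. Hence $\log(eN)/m\le C/\sqrt A$, and Lemma 3(1) bounds the probability of this event by $CA^{-1/4}$.

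Divide the remaining windows into the sets

$$T_j=\{\tau:\ (j-1)\eta\le y(\tau)<j\eta,\ \ y(\tau)\le y_0\},\qquad j\ge1 .$$

By (B.5), $T_j$ has diameter at most $C\sqrt{j\eta}$. It is therefore covered by $1+C\sqrt{j\eta}/w\le Cr\sqrt j$ intervals of the same length as $\log W$. The windows indexed by one such interval lie in the union of two adjacent windows, whose expected count is at most $2m$.

A window in $T_j$ reaches the threshold only if its count exceeds its mean by at least $jm\eta/2$. This quantity is at most $m$ when $T_j$ is nonempty. Lemma 3(2) and (B.4) bound the total probability by

$$Cr\sum_{j\ge1}\sqrt j\,e^{-j^2m\eta^2/512}\le Cr\sum_{j\ge1}\sqrt j\,(2r)^{-cA^2j^2}.$$

This tends to zero as $A\to\infty$, uniformly in $r\ge1$. ∎

### B.4 Proof of Theorem 3(2)

Validity follows from the union bound over subsets. Hotelling's test rejects for small values of

$$U=\min_v\frac1n\sum_{i=1}^n(\langle v,Y_i\rangle-1)^2=\Big(1+\frac{T^2}{n-1}\Big)^{-1}.$$

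For a fixed subset of a null pool, $U$ has the law of $V_1/(V_1+V_2)$, where $V_1\sim\chi^2_{n-d}$ and $V_2\sim\chi^2_d$ are independent. For $t\le1/2$,

$$\mathbb P[U\le t]\le\mathbb P[V_1\le2tV_2]\le\mathbb Ee^{V_2/4-V_1/(8t)}\le2^nt^{(n-d)/2}.$$

Since $\binom Nn\le(er)^n$, the test rejects whenever $U\le t:=\alpha^2(2er)^{-2n/(n-d)}$.

On an honest report, the choice $v=\Sigma^{-1}\mu/\delta^2$ shows that $\mathbb EU\le\delta^{-2}$. By Markov's inequality, the power is at least $1-\beta$ once $\delta\ge(\beta t)^{-1/2}$. This threshold is at most $Cr^{n/(n-d)}$, because $n/(n-d)\le2$. ∎

### B.5 Proof of Theorem 5

Take $q$ with $\delta=\delta_0(r)$. By (3.1), $q\le r\phi$, with equality only at $x=1$. The mean of $q$ lies strictly between $0$ and $1$.

Let $f$ be the uniform density on a closed interval centered at this mean. Take the interval short enough that it excludes $1$ and that $f$ has smaller variance than $q$. For small $\epsilon>0$, the density $\tilde q=(1-\epsilon)q+\epsilon f$ satisfies $\sup\tilde q/\phi<r$. Its ratio $\delta_t$ of mean to standard deviation exceeds $\delta_0(r)$.

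With probability tending to one, rejection sampling extracts $n$ i.i.d. draws from $\tilde q$ out of a null pool. Their $t$-statistic, divided by $\sqrt n$, tends to $\delta_t$. A valid critical value is therefore at least $(\delta_t-o(1))\sqrt n$. On an honest report, the statistic has absolute value $(\delta+o_P(1))\sqrt n$. ∎

### B.6 Proof of Theorem 6

The $t$-test on the fresh results gives $\delta_I^*\le CN_I^{-1/2}$. This proves the upper bound unless $r-1+n^{-1/2}$ is smaller than a suitable constant. In that event, Theorem 3(1) applies in Case III. Since $\psi\le\max\{L,n^{-1/2}\}$, it gives $\delta_I^*\le C(r-1+n^{-1/2})$.

For the lower bound, take

$$\delta=\gamma\min\big\{\max\{r-1,n^{-1/2}\},\ N_I^{-1/2}\big\},$$

and compare the null $\phi$ with the alternative $q$. For $\delta\le1$, we have $\mathrm{KL}(q\|\phi)\le C\delta^2$. By Pinsker's inequality, the two laws of the inspector's sample are within $C\gamma$ in total variation.

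If $r-1\le n^{-1/2}$, the same holds for an unselected report. Otherwise, Theorem 1 imitates the honest report within $2\gamma$. The report and the fresh sample are independent, so every valid test has power at most $\alpha+C\gamma$. This is less than $1-\beta$ for small $\gamma$. ∎

### B.7 Proof of Theorem 8

The $p$-value is nondecreasing in $N$. Hence $\{\hat N\ge N\}=\{p^{\rm con}_{w,N}\le\alpha\}$, and $\hat N$ is valid.

Fix $1<r'<R(\delta)$ and put $N=\lceil r'n\rceil$. Since $n\pi_w\asymp n^{4/5}$, Lemma 3(1) gives

$$M_w(X^\circ)\le(r'+o_P(1))\,n\pi_w .$$

On an honest report, (3.1), Lemma 2 and Chebyshev's inequality give

$$M_w(Y)\ge(R(\delta)-o_P(1))\,n\pi_w .$$

Thus $\hat N\ge r'n$ with probability tending to one.

Finally, let $N=\lceil(R(\delta)+\epsilon)n\rceil$. By Theorem 1, a null reporter with this pool size imitates the honest report with error $o(1)$. Validity of $\tilde N$ then gives $\mathbb P[\tilde N\ge N]\le\alpha+o(1)$ on honest reports. Applying this with $\epsilon/2$ in place of $\epsilon$ removes the rounding. ∎
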